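# The Binary Uni-Dimensional Similarities Problem Is Quasi-*NP*-Hard to Approximate Within a Power of log *m*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritchey and Thompson proved that the weighted uni-dimensional similarities problem with least absolute value metric (USPAM) is *NP*-hard, even when all weights and distances are 0 or 1. This paper shows that the same binary problem is hard to solve even roughly. Let $T$ be the error made by putting all $m$ attributes at one point. For every fixed $0<\varepsilon<1/2$, it is *NP*-hard to tell whether the least error is at most $\varepsilon T$ or at least $(1-\varepsilon)T$. There is also a constant $\gamma>0$ such that, unless *NP* has quasi-polynomial time algorithms, no polynomial algorithm approximates the least error within a factor $(\log m)^\gamma$. The same bound holds for the minimum uncut problem. The strongest earlier result known to us excludes constant factors, and a factor $O(\sqrt{\log m})$ is attainable. Five lemmas are proved in Sections 2 to 4 and are used in Section 6 to convert the label cover problem into a binary USPAM problem.

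**Keywords:** Weighted similarities, Hardness of Approximation, Minimum Uncut, Label Cover

## 1. Problem Description

An instance of USPAM has $m$ attributes, with an observed distance $d_{ij}\ge0$ and a weight $w_{ij}\ge0$ for each pair. Real locations $z_1,\dots,z_m$ are to be chosen to minimize

$$W(z)=\sum_{i<j}w_{ij}\,\bigl|\,d_{ij}-|z_j-z_i|\,\bigr|. \tag{1}$$

The instance is *binary* if every $w_{ij}$ and $d_{ij}$ is 0 or 1. We write $W^*$ for the minimum of (1), and

$$T=\sum_{i<j}w_{ij}d_{ij}.$$

Geometrically, $T$ is the error of the model that ignores the data and puts every attribute at the same point. Hence $0\le W^*\le T$.

Ritchey and Thompson, 1990, proved that computing $W^*$ is *NP*-hard for binary data. With distances 1 and 2 and binary weights, even deciding whether $W^*=0$ is *NP*-complete (Saxe, 1979). This excludes every approximation factor for general data, but it does not cover binary data, and it does not show that an error close to $T$ is unavoidable. For unit weights, see Cayton and Dasgupta, 2006, for *NP*-hardness and Dhamdhere, 2004, for an $O(\log m)$ approximation. Earlier work on approximating the binary problem is described in Section 5.

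We construct binary instances for which it is hard to distinguish $W^*\le T/K$ from $W^*\ge(1-1/K)T$. The logarithm of their size grows only polynomially with $K$, and this is what gives the factor $(\log m)^\gamma$.

Logarithms are to base 2, norms are Euclidean, and $[r]=\{1,\dots,r\}$. *QP* is the class of problems solvable in deterministic time $2^{(\log n)^{O(1)}}$.

## 2. Binary Data

The first lemma is an algorithmic form of Lemma 2 of Ritchey and Thompson, 1990.

**LEMMA 1.** Any solution of a binary instance can be changed in polynomial time into one with all $z_i\in\{0,1\}$, without increasing $W$.

PROOF. Choose $\theta$ uniformly in $[0,1)$ and replace $z_i$ by $\lfloor z_i+\theta\rfloor \bmod 2$. Two points at distance $t$ receive different values with probability $\psi(t)$, the distance from $t$ to the nearest even integer. For $d\in\{0,1\}$, the expected error of the pair is

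$$|d-\psi(t)|=|\psi(d)-\psi(t)|\le|d-t|.$$

There are at most $m+1$ outcomes, and we take the best. ∎

It is convenient to allow a pair to be measured many times. A *list* is a sequence of measurements $(i,j,d)$ with $i\ne j$ and $d\in\{0,1\}$, with repetitions allowed. Each measurement contributes $\bigl|d-|z_i-z_j|\bigr|$ to $W$ and $d$ to $T$.

**LEMMA 2.** A list of $M$ measurements can be converted in polynomial time into a binary instance with $2M$ attributes and the same $W^*$ and $T$. Any solution of that instance yields, in polynomial time, a 0-1 solution of the list with no greater error.

PROOF. Create a new attribute for each end of each measurement. The two ends of one measurement get weight 1 and the measured distance. Two ends belonging to the same original attribute get weight 1 and distance 0. All other weights and distances are 0. Then $T$ is unchanged, and every solution of the list gives a solution of the instance with equal error.

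Conversely, take a solution of the instance and apply Lemma 1. For each original attribute, select one of its ends and move its other ends to that location. Moving an end by $t$ adds at most $t$ to the error of its measurement. It also removes an error $t$ from the pair that this end forms with the selected end. Afterwards all pairs within one original attribute have error 0. ∎

## 3. Two Preliminary Results on Vectors

Let $q$ be a prime and $r\ge2$. Regard $\lambda\in\mathbb F_q^{\,r-1}$ as the coefficients of a polynomial $P_\lambda$ of degree at most $r-2$. Let $c(\lambda)\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator vector of the graph $\{(t,P_\lambda(t)):t\in\mathbb F_q\}$. These are unit vectors with nonnegative entries, and $\langle c(\lambda),c(\lambda')\rangle\le r/q$ when $\lambda\ne\lambda'$. The next lemma is the usual Johnson-type bound for this Reed–Solomon code.

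**LEMMA 3.** Let $B,\tau>0$ and $q\ge 2rB^2/\tau^2$. If $\|g\|\le B$, then at most $2B^2/\tau^2$ values of $\lambda$ satisfy $|\langle g,c(\lambda)\rangle|\ge\tau$.

PROOF. Suppose there are $L\ge1$ such values. Add their vectors, with signs chosen to make the inner products with $g$ positive. The Cauchy–Schwarz inequality gives

$$L^2\tau^2\le B^2(L+L^2r/q)\le B^2L+L^2\tau^2/2. \qquad ∎$$

**LEMMA 4.** Let $S\subseteq[r]$ omit each element independently with probability $p\in(0,1)$. Let $v_S$ be vectors of norm at most $B$. Put $v=\mathbb E\,v_S$ and $v^k=\mathbb E[v_S\mid k\notin S]$. Then

$$\sum_{k=1}^r\|v^k-v\|^2\le B^2/p.$$

PROOF. The variables $\chi_k=(\mathbf 1_{k\notin S}-p)/\sqrt{p(1-p)}$ are orthonormal, and

$$\mathbb E[\chi_kv_S]=\sqrt{p/(1-p)}\,(v^k-v).$$

Apply Bessel's inequality to each coordinate of $v_S$ and add. ∎

## 4. Geometric Interpretation

Our attributes will stand for the cells into which finitely many hyperplanes divide $\mathbb R^D$. A 0-1 solution then selects a union of cells. Its boundary lies in the given hyperplanes, and this restricts the directions in which the solution can vary.

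Let $a_\omega$, for $\omega$ in a finite set $\Omega$, be pairwise nonparallel unit vectors in $\mathbb R^D$, where $D\ge2$. Let $H_\omega=a_\omega^\perp$. Let $h:\mathbb R^D\to\{0,1\}$ be constant on each open cell. At almost every $x\in H_\omega$, the function $h$ has a value $h_\omega^+(x)$ on the side toward which $a_\omega$ points, and a value $h_\omega^-(x)$ on the other side.

Let $y,u$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $y_\omega$ be the orthogonal projection of $y$ on $H_\omega$. Define

$$\operatorname{Per}(h)=\sum_{\omega\in\Omega}\Pr\bigl[h_\omega^+(y_\omega)\ne h_\omega^-(y_\omega)\bigr].$$

**LEMMA 5.** Let $\sigma>0$ and $f(y)=\mathbb E_u\,h(y+\sigma u)$. Then $\|\nabla f\|\le1/\sigma$ everywhere. Moreover, there are functions $\nu_\omega$ such that

$$\nabla f(y)=\sum_\omega\nu_\omega(y)\,a_\omega
\qquad\text{and}\qquad
\mathbb E_y\sum_\omega|\nu_\omega(y)|\le\tfrac12\operatorname{Per}(h).$$

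PROOF. Let $\varphi_\sigma$ be the density of $\sigma u$, so that $f(y)=\int h(x)\varphi_\sigma(x-y)\,dx$. For a unit vector $v$, differentiation gives

$$\langle\nabla f(y),v\rangle=\sigma^{-1}\mathbb E_u[h(y+\sigma u)\langle u,v\rangle],$$

which proves the first claim.

Next, $\nabla f(y)=-\int h(x)\nabla_x\varphi_\sigma(x-y)\,dx$. Apply the divergence theorem in each cell and collect the boundary terms on each hyperplane. This gives the stated expansion, with the surface integrals

$$\nu_\omega(y)=\int_{H_\omega}\bigl(h_\omega^+(x)-h_\omega^-(x)\bigr)\varphi_\sigma(x-y)\,dx.$$

We have $\mathbb E_y\varphi_\sigma(x-y)=\varphi_s(x)$, where $s=\sqrt{1+\sigma^2}$. On $H_\omega$, the function $\varphi_s$ is $(2\pi s^2)^{-1/2}$ times the density of $sy_\omega$. The cells are cones, so $h_\omega^\pm(sy_\omega)=h_\omega^\pm(y_\omega)$. Hence

$$\mathbb E_y|\nu_\omega(y)|\le(2\pi s^2)^{-1/2}\Pr\bigl[h_\omega^+(y_\omega)\ne h_\omega^-(y_\omega)\bigr].$$

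Summing over $\omega$ finishes the proof. ∎

## 5. The Minimum Uncut and Label Cover Problems

The *minimum uncut problem* asks for a partition of the vertices of a graph $G$ into two sets that leaves as few edges as possible inside the sets. Call this minimum $U(G)$.

By Lemma 1, minimum uncut is the binary USPAM problem with $w_{ij}=d_{ij}$. Conversely, a binary instance gives a graph $G$ with $U(G)=W^*$ and at most $m^2$ vertices. Represent each pair of weight 1 by an edge if $d_{ij}=1$, and by a path of two edges through a new vertex if $d_{ij}=0$.

Agarwal, et al., 2005, gave a randomized $O(\sqrt{\log m})$ approximation for these problems. Håstad, et al., 2017, proved *NP*-hardness for factors below $11/8$. Under the Unique Games Conjecture every constant factor is hard; see Khot, 2002; Chawla, et al., 2006; and Khot and Vishnoi, 2015. Chawla, et al., also obtain a factor $\Omega(\sqrt{\log\log m})$ from a quantitatively stronger conjecture. The closest earlier result is that of OpenAI, 2026a, which states that every constant factor is *NP*-hard, with no conjecture. See also OpenAI, 2026b, on vertex cover. None of these results is used in our hardness proofs.

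A *label cover problem* consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma\times\Sigma$ for each edge $e$. A labeling of the vertices *satisfies* $e$ if the labels of its left and right ends form a pair in $R_e$. We use the following standard consequence of the PCP theorem (Arora and Safra, 1998; Arora, et al., 1998) and the parallel repetition theorem (Raz, 1998).

**FACT.** Given a 3SAT formula of size $n\ge2$ and $\zeta\in(0,1/2)$, one can construct, in deterministic time $n^{O(\log(1/\zeta))}$, a label cover problem with $|\Sigma|\le(1/\zeta)^{O(1)}$ and the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\zeta$ of the edges. The implied constants are absolute.

Some devices in the next section have precedents. Encoding labels by halfspaces in Gaussian space is studied by Eldan and Moshkovitz, 2022. Randomly withholding parts of a question goes back to Feige and Kilian, 2000. We have compared our work only with the stated results of the two 2026 preprints, so their methods may overlap with ours. In particular, we claim no priority for placing a constraint on each pair of blocks, or for reading labels from a gradient.

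## 6. Conversion of the Label Cover Problem into a Binary USPAM Problem

**THEOREM.** There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a 3SAT formula of size $n\ge2$ and an integer $K\ge2$, it constructs, in time at most $n^{K^C}$, a binary USPAM instance with $T>0$ such that

(a) if the formula is satisfiable, then $W^*\le T/K$;

(b) if the formula is unsatisfiable, then $W^*\ge(1-1/K)T$.

PROOF. Put

$$\varepsilon=\frac1{2K},\qquad \sigma=\frac{\varepsilon^2}{8},\qquad r=\sigma^{-27},\qquad \zeta=\sigma^{55}.$$

Then $1/\sigma$ is an integer and is at least 128. Construct the label cover problem of the Fact. Let $q$ be the least prime that is at least $\max(|\Sigma|,r\sigma^{-17})$. Regard $\Sigma$ as a subset of $\mathbb F_q$, and put $D=rq^2$. The numbers $r$, $|\Sigma|$, $q$ and $D$ are all $K^{O(1)}$. We divide the coordinates of $\mathbb R^D$ into $r$ *blocks* of size $q^2$.

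We first define and analyze a system of measurements with real weights. Step 7 turns it into a list.

*Step 1. The attributes.* For each pair $j<k$ in $[r]$, draw an edge $e_{jk}=e_{kj}$ uniformly and independently from $E$. Write $\mathbf e$ for this family. We say that block $j$ *holds* the left end of $e_{jk}$ and block $k$ holds its right end.

For $S\subseteq[r]$, the *view* of $S$ consists of

- the set $S$;
- the edges $e_{jk}$ with $j,k\in S$;
- for each $j\in S$ and $k\notin S$, the end of $e_{jk}$ held by $j$.

A *label of block $j$* is a tuple $\lambda\in\Sigma^{[r]\setminus\{j\}}$. Its entry $\lambda(k)$ is a proposed label for the end of $e_{jk}$ held by $j$. Let $\Omega_S$ be the set of families $\omega=(\omega_j)_{j\in S}$ of block labels such that

$$(\omega_j(k),\omega_k(j))\in R_{e_{jk}}\quad\text{for all } j<k \text{ in } S. \tag{2}$$

This set is determined by the view of $S$. It is nonempty, because different conditions in (2) involve different entries.

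For $S\ne\emptyset$ and $\omega\in\Omega_S$, let $a_\omega\in\mathbb R^D$ have block $j$ equal to $c(\omega_j)/\sqrt{|S|}$ for $j\in S$, and all other blocks zero. For a fixed $S$ these are distinct unit vectors with nonnegative entries, so they are pairwise nonparallel. For $S=\emptyset$, put $a_\omega=0$ for the single empty family $\omega$. With the convention $\operatorname{sign}0=+$, define

$$s_S(x)=\bigl(\operatorname{sign}\langle x,a_\omega\rangle\bigr)_{\omega\in\Omega_S}.$$

An *attribute* is a view of some set $S$ together with a sign vector $s\in\{+,-\}^{\Omega_S}$. When $\mathbf e$ is understood, we denote it by $[S,s]$. Families $\mathbf e$ that give the same view of $S$ share these attributes.

*Step 2. The measurements.* Draw $\mathbf e$, standard Gaussian vectors $y,u\in\mathbb R^D$, and a set $S$ that omits each element of $[r]$ with probability $\sigma^2$. All these choices are independent. Make the following measurements.

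1. Between $[[r],s_{[r]}(y)]$ and $[[r],-s_{[r]}(y)]$: distance 1, weight 1.
2. Between $[[r],s_{[r]}(y)]$ and $[S,s_S(y+\sigma u)]$: distance 0, weight $\varepsilon/(2\sigma)$.
3. If $S\ne\emptyset$, then for each $\omega\in\Omega_S$, between $[S,s^+]$ and $[S,s^-]$: distance 0, weight $\varepsilon/2$. Here $s^\pm$ is $s_S(y_\omega)$ with its entry at $\omega$ set to $\pm$, and $y_\omega$ is the projection of $y$ on $a_\omega^\perp$.

For a 0-1 solution $z$, let $\overline W(z)$ be the expected total weighted error. Put

$$h_S(x)=z([S,s_S(x)]),\qquad h=h_{[r]}.$$

The function $h_S$ depends on $\mathbf e$ only through the view of $S$. For $S\ne\emptyset$ it is constant on the cells of the hyperplanes $a_\omega^\perp$, $\omega\in\Omega_S$. The function $h_\emptyset$ is constant, and we put $\operatorname{Per}(h_\emptyset)=0$. Then

$$\overline W(z)=\Pr[h(y)=h(-y)]+\frac{\varepsilon}{2\sigma}\Pr[h(y)\ne h_S(y+\sigma u)]+\frac\varepsilon2\,\mathbb E\operatorname{Per}(h_S). \tag{3}$$

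*Step 3. A satisfiable formula gives $\overline W\le\varepsilon$.* Fix a labeling that satisfies every edge. Applied to the vertices in a view of $S$, it gives an element $\omega^*_S\in\Omega_S$. Put $z([S,s])=1$ if the entry of $s$ at $\omega_S^*$ is $+$, and put $z([S,s])=0$ otherwise.

The first term of (3) is zero. A measurement of the third kind has an error only when $\omega=\omega_S^*$, so the third term is at most $\varepsilon/2$.

For $S\ne\emptyset$, the Gaussian variables $\langle y,a_{\omega^*_{[r]}}\rangle$ and $\langle y+\sigma u,a_{\omega_S^*}\rangle$ have correlation

$$\cos\theta=\sqrt{\frac{|S|}{r(1+\sigma^2)}},\qquad 0\le\theta\le\pi/2.$$

Their signs differ with probability $\theta/\pi\le\frac12\sin\theta$. The same probability is correct for $S=\emptyset$, with $\theta=\pi/2$. Also

$$\mathbb E\sin^2\theta=1-\frac{1-\sigma^2}{1+\sigma^2}\le2\sigma^2.$$

So the probability in the second term is at most $\sigma$, and $\overline W(z)\le\varepsilon$.

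In Steps 4 to 6 we suppose that the formula is unsatisfiable and that some 0-1 solution has $\overline W(z)\le1-\varepsilon$. We derive a contradiction.

*Step 4. The smoothed solution has a large gradient.* By (3),

$$\Pr[h(y)\ne h(-y)]\ge\varepsilon,\qquad
\Pr[h(y)\ne h_S(y+\sigma u)]\le\frac{2\sigma}{\varepsilon}=\frac\varepsilon4,\qquad
\mathbb E\operatorname{Per}(h_S)\le\frac2\varepsilon. \tag{4}$$

For each $\mathbf e$ define

$$F_S(y)=\mathbb E_u\,h_S(y+\sigma u),\qquad F=\mathbb E_S F_S,\qquad F^k=\mathbb E_S[F_S\mid k\notin S].$$

Since $h$ and $h_S$ take only the values 0 and 1, the second bound in (4) says that $\mathbb E|F(y)-h(y)|\le\varepsilon/4$. The first bound then gives $\mathbb E|F(y)-F(-y)|\ge\varepsilon/2$.

For each $\mathbf e$, the Gaussian Poincaré inequality $\operatorname{Var}_yF\le\mathbb E_y\|\nabla F\|^2$ gives

$$\mathbb E_y(F(y)-F(-y))^2\le4\operatorname{Var}_yF\le4\,\mathbb E_y\|\nabla F\|^2.$$

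Consequently

$$\mathbb E_{\mathbf e,y}\|\nabla F(y)\|^2\ge\varepsilon^2/16=\sigma/2. \tag{5}$$

*Step 5. The gradient is nearly orthogonal to the normals.* Call $(\mathbf e,y)$ *exceptional* if there are a set $S$ with $|S|\ge r/2$ and an $\omega\in\Omega_S$ such that $|\langle a_\omega,\nabla F(y)\rangle|>8\sigma^3$. We claim that

$$\Pr[(\mathbf e,y)\text{ is exceptional}]\le\sigma^4. \tag{6}$$

Let $g_j$ be block $j$ of $\sqrt r\,\nabla F(y)$, and let $g_j^k$ be block $j$ of $\sqrt r\,\nabla F^k(y)$. Lemma 5 gives $\|\nabla F_S\|\le1/\sigma$. Together with Lemma 4, this gives, for every $(\mathbf e,y)$,

$$\sum_j\|g_j\|^2\le r\sigma^{-2},\qquad \sum_{j,k}\|g_j^k-g_j\|^2\le r\sigma^{-4}. \tag{7}$$

For $j\ne k$, define a set $L_j^k$ of labels of block $j$. It is empty if $\|g_j^k\|>2\sigma^{-5}$. Otherwise it consists of all $\lambda$ with $|\langle g_j^k,c(\lambda)\rangle|\ge\sigma^3$. By Lemma 3,

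$$|L_j^k|\le8\sigma^{-16}\le\sigma^{-17}.$$

Say that a pair $j<k$ *succeeds* if there are $\lambda\in L_j^k$ and $\lambda'\in L_k^j$ with $(\lambda(k),\lambda'(j))\in R_{e_{jk}}$.

First we bound the probability that a given pair succeeds. Fix $y$ and every edge of $\mathbf e$ except $e_{jk}$, which remains uniform in $E$. The function $F^k$ uses only views of sets that omit $k$. Such a view depends on $e_{jk}$ at most through its left end. Hence $L_j^k$ is a function of the left end alone. In the same way, $L_k^j$ is a function of the right end alone.

Label each left vertex by $\lambda(k)$, for a random $\lambda$ from its set. Label each right vertex by $\lambda'(j)$, for a random $\lambda'$ from its set. Use an arbitrary label when the set is empty. An edge for which the pair succeeds is satisfied with probability at least $\sigma^{34}$. No labeling satisfies more than a fraction $\zeta$ of the edges, so

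$$\Pr[\text{the pair } j<k \text{ succeeds}]\le\zeta\sigma^{-34}. \tag{8}$$

Now let $(\mathbf e,y)$ be exceptional, as witnessed by $S$ and $\omega$. Then

$$\sum_{j\in S}|\langle g_j,c(\omega_j)\rangle|>8\sigma^3\sqrt{r|S|}\ge4\sigma^3r.$$

By (7), the blocks with $\|g_j\|>\sigma^{-5}$ contribute at most $\sigma^5\sum_j\|g_j\|^2\le\sigma^3r$ to this sum. The terms smaller than $2\sigma^3$ contribute at most $2\sigma^3r$. Therefore the set

$$J=\{j\in S:\ \|g_j\|\le\sigma^{-5},\ |\langle g_j,c(\omega_j)\rangle|\ge2\sigma^3\}$$

contributes at least $\sigma^3r$. The Cauchy–Schwarz inequality and (7) give $|J|\ge\sigma^8r\ge2$. Thus $J$ contains at least $\sigma^{16}r^2/4$ unordered pairs.

By (7) again, the number of ordered pairs $(j,k)$ with $\|g_j^k-g_j\|>\sigma^3$ is at most

$$r\sigma^{-10}=\sigma^{17}r^2\le\sigma^{16}r^2/8.$$

Discard a pair in $J$ if either of its orderings is of this kind. For every remaining pair we have $\omega_j\in L_j^k$ and $\omega_k\in L_k^j$, so the pair succeeds by (2).

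Thus at least $\sigma^{16}r^2/8$ pairs succeed whenever $(\mathbf e,y)$ is exceptional. By (8) and Markov's inequality, this has probability at most

$$\frac{\zeta\sigma^{-34}r^2/2}{\sigma^{16}r^2/8}=4\sigma^5\le\sigma^4,$$

which proves (6).

*Step 6. The gradient is small.* By Lemma 5, write

$$\nabla F_S(y)=\sum_{\omega\in\Omega_S}\nu_{S,\omega}(y)\,a_\omega,
\qquad
V(\mathbf e,y)=\mathbb E_S\sum_{\omega\in\Omega_S}|\nu_{S,\omega}(y)|,$$

with coefficient zero when $S=\emptyset$. Lemma 5 and (4) give $\mathbb E\,V\le1/\varepsilon$.

Suppose $(\mathbf e,y)$ is not exceptional, and expand

$$\|\nabla F\|^2=\mathbb E_S\langle\nabla F_S,\nabla F\rangle.$$

The sets with $|S|\ge r/2$ contribute at most $8\sigma^3V$. By Chebyshev's inequality, the other sets have total probability at most $16\sigma^2/r$. Each inner product is at most $\sigma^{-2}$, so these sets contribute at most $16/r$.

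For exceptional $(\mathbf e,y)$ we use $\|\nabla F\|^2\le\sigma^{-2}$. With (6), we obtain

$$\mathbb E\|\nabla F\|^2\le\frac{8\sigma^3}{\varepsilon}+\frac{16}{r}+\sigma^2
=\varepsilon\sigma^2+16\sigma^{27}+\sigma^2\le3\sigma^2<\frac\sigma2.$$

This contradicts (5). Hence, if the formula is unsatisfiable, every 0-1 solution has $\overline W>1-\varepsilon$.

*Step 7. Passing to a list.* Put $A=|\Sigma|^{r^2}$, so that $|\Omega_S|\le A=2^{K^{O(1)}}$. Once $\mathbf e$, $S$ and, for the third kind, $\omega$ are fixed, a measurement is determined by the signs of at most $2A$ nonzero linear forms in $(y,u)$. Each form is a positive multiple of one whose coefficients are rational numbers of $K^{O(1)}$ bits.

Let $Q$ be a positive integer. Round a standard normal variable to a multiple of $1/Q$, truncate it to $[-Q,Q]$, and adjust the resulting probabilities to multiples of $Q^{-4}$, with error $O(Q^{-4})$ in each. This distribution can be computed in time polynomial in $Q$. It can be coupled with the normal variable so that the two differ by at most $1/Q$, except with probability $O(1/Q)$.

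Use this distribution independently for all $2D$ coordinates of $(y,u)$. Except with probability $O(D/Q)$, the vector moves by at most $\sqrt{2D}/Q$. A standard Gaussian vector lies within that distance of a given hyperplane with probability $O(\sqrt D/Q)$. Hence any one measurement changes with probability $O(AD/Q)$.

The weights in Step 2 add up to at most $3A/\sigma$. So, for every 0-1 solution, the expected error changes by $O(A^2D/(\sigma Q))$. We can choose $Q=2^{K^{O(1)}}$ to make this change at most $\varepsilon$. The least error of a 0-1 solution is then at most $2\varepsilon=1/K$ in case (a), and at least $1-1/K$ in case (b). The measurements of distance 1 still have total weight exactly 1.

Enumerate all outcomes of $(\mathbf e,S,y,u)$ and their measurements. Multiply the weight of each measurement by the probability of its outcome, and then by

$$T=4K\,|E|^{\binom r2}\,\sigma^{-2r}\,Q^{8D}.$$

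The result is an integer, and we put that many copies of the measurement in a list. We omit measurements joining an attribute to itself, which all have distance 0. We also omit attributes that occur in no measurement.

The list has exactly $T$ measurements of distance 1. Its length, the lengths of the attribute names, and the time needed to construct it are all $n^{K^{O(1)}}$. Lemma 2 now gives the required binary instance. ∎

For the rest of the paper put $\gamma=1/(C+2)$.

**COROLLARY 1.**

(a) For each fixed $0<\varepsilon<1/2$, it is *NP*-hard to distinguish binary instances with $W^*\le\varepsilon T$ from those with $W^*\ge(1-\varepsilon)T$, where $T>0$.

(b) Unless $NP\subseteq QP$, no polynomial algorithm achieves the factor $(\log m)^\gamma$ for binary USPAM, or for minimum uncut on graphs with $m$ vertices.

(c) For each fixed $\delta>0$, statement (b) also holds for USPAM with distances in $\{0,1,2\}$, when at most $m^\delta$ weights are 0 and all the others are 1.

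PROOF. For (a), take $K=\lceil1/\varepsilon\rceil$.

For (b), take $K=\lceil\log n\rceil$. Both the instance and its graph from Section 5 have a size $m$ with $\log m=O(K^{C+1})$. For large $n$ we therefore have $(\log m)^\gamma<K-1$. An algorithm with this factor separates the two cases of the Theorem, and so decides 3SAT in quasi-polynomial time.

For (c), let the instance in (b) have $m_0$ attributes. Double its distances and add $m_0^{\lceil2/\delta\rceil}$ new attributes. Give them distance 0 from each other and distance 1 from every old attribute, all with weight 1. The old pairs alone cost at least $2W^*$. By Lemma 1, that value is attained with the old attributes at $\pm1$ and the new ones at 0. At most $m_0^2\le m^\delta$ weights vanish, and still $\log m=O(K^{C+1})$. ∎

The next corollary shows that, on data admitting an almost perfect fit, it is hard to make any improvement at all on the one-point model. Its proof combines multiplicative reweighting, as in Garg and Könemann, 2007, with rounding in the style of Kleinberg and Tardos, 2002.

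**COROLLARY 2.** Suppose a polynomial algorithm finds a solution with $W<T$ for every binary instance with $T>0$ and $W^*\le\varepsilon T$. If $\varepsilon>0$ is a constant, then $P=NP$. If $\varepsilon=(\log m)^{-\gamma}$, then $NP\subseteq QP$.

PROOF. Take $K=10\lceil1/\varepsilon\rceil$ in the first case. Take $K=\lceil\log n\rceil$, with $n$ large, in the second. Let $G$ be the graph obtained from the Theorem, and let $N$ be its vertex set. Put

$$\beta=T/K,\qquad \alpha=\lfloor K/10\rfloor,\qquad \ell=\lceil\log|N|\rceil.$$

Either $U(G)\le\beta$ or $U(G)\ge(K-1)\beta>8\alpha\beta$, and we must decide which.

We generate vectors $x\in\{-1,0,1\}^N$ in rounds. Let $t_i$ count the earlier vectors with $x_i\ne0$. Put $\mu_i=2^{\ell-t_i}$ if $t_i<\ell$, and $\mu_i=0$ otherwise. Let $\mu=\sum_i\mu_i$.

While $\mu>0$, form a list on attributes $i^+,i^-$, for $i\in N$. It contains

- $2\alpha T\mu_i$ copies of $(i^+,i^-,1)$ for each vertex $i$;
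- $K\mu$ copies each of $(i^+,j^-,0)$ and $(i^-,j^+,0)$ for each edge $ij$.

Its total distance is $T'=2\alpha T\mu$. Run the algorithm on this list, using Lemma 2 and enforcing the algorithm's time bound. Reject if it does not produce an error below $T'$.

If $U(G)\le\beta$, put $i^+$ on the side of $i$ in an optimal partition and put $i^-$ on the other side. The error is at most $2K\mu\beta=T'/\alpha$. In both cases $1/\alpha\le\varepsilon$; in the second this holds because the new instance has $\log m=O(K^{C+1})$. So we never reject when $U(G)\le\beta$.

Given a 0-1 solution with error below $T'$, set $x_i=z(i^+)-z(i^-)$ and $f=\sum_i\mu_i|x_i|/\mu$. An edge with $x_i+x_j\ne0$ has an error on one of its two measurements. If there are $b$ such edges, then $K\mu b+(1-f)T'<T'$. Hence

$$0\le b<2\alpha\beta f. \tag{9}$$

In particular $f>0$, so there are at most $|N|\ell$ rounds.

Suppose we reach $\mu=0$ without rejecting. Initially $\mu\le4^\ell$. Each round multiplies $\mu$ by at most $1-f/2$, and $\mu\ge1$ before the last round. Thus the values of $f$ add up to at most $2\ell\ln4+1\le4\ell$.

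Order the generated vectors at random, and give each vertex the sign of its first nonzero entry. For an edge $ij$, at least $\ell$ vectors have $(x_i,x_j)\ne(0,0)$. The edge is cut if the first of these has $x_i+x_j=0$. By (9), the expected number of uncut edges is at most $2\alpha\beta\cdot4\ell/\ell=8\alpha\beta$. So $U(G)\le8\alpha\beta$, and we may accept. ∎

*Remark 1.* In the lists of the last proof, regard measurements of distance 0 as capacities and those of distance 1 as demands. A cut has error below $T'$ exactly when its capacity is less than the demand it separates. When $U(G)\le\beta$, some cut has a capacity-to-demand ratio of at most $1/\alpha$. Hence, unless $NP\subseteq QP$, no polynomial algorithm finds a $(\log m)^\gamma$-approximate sparsest cut with general demands on $m$ vertices.

*Remark 2.* There are limits on any further strengthening. An error of $T$ is always attainable. For binary data, $W^*=0$ can be recognized in polynomial time by testing whether the graph of Section 5 is bipartite. Finally, the algorithm of Agarwal, et al., 2005, shows that a quasi-polynomial reduction cannot give an exponent above $1/2$ in Corollary 1(b), unless *NP* has randomized quasi-polynomial algorithms.

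## 7. Conclusions

The binary USPAM problem remains *NP*-hard when one only has to tell data that can be fitted almost perfectly from data that can hardly be fitted at all. Unless $NP\subseteq QP$, no polynomial algorithm approximates it within $(\log m)^\gamma$. This matches the known $O(\sqrt{\log m})$ guarantee up to the value of the exponent. Our exponent is small, and we have not tried to optimize it. We leave open whether it can be brought close to $1/2$, and whether $P\ne NP$ alone excludes a power of $\log m$.
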